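\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Hard}{\mathcal{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\pc}{\mathsf{pc}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ol}[1]{\overline{#1}}

\title{\bfseries Worst-Case Optimal Propagation-Complete\\ Encodings for Disjoint Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many clauses are needed, in the worst case, for unit propagation to keep a selection of intervals pairwise disjoint. For interval graphs on $N$ vertices, the worst-case size of a smallest propagation-complete encoding of the independent sets is $2N\alpha(N) \pm \O(N)$, where $\alpha$ is the inverse Ackermann function. The upper bound uses binary clauses, and the lower bound allows clauses of any width. For $m$ distinct intervals on $n$ time points, the worst-case number of clauses per interval forms a staircase with steps $2,3,4,6,8,\ldots$, separated by thresholds where $m/n$ has order $\lg n$, $\lg\lg n$, $\lg^* n$, and so on. If unit propagation only has to detect conflicts, then $2m+\O(\sqrt{mn}+n)$ Horn clauses always suffice. For the full interval graph on $n$ points, which \citet{Sub25} encoded with $\O(n^2\lg n)$ clauses, the smallest propagation-complete encoding has $n^2+\Theta(n\lg n)$ clauses.
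\end{abstract}

\section{Introduction}

Two things are usually asked of a CNF encoding: that it have few clauses, and that unit propagation draw every available conclusion about the original variables. The second requirement is called \emph{propagation completeness}. For the at-most-one constraint on $N$ variables it costs almost nothing, as the optimal size is $2N+\Theta(\sqrt N)$ with or without it \citep{Chen10,KSV19,KPS26a}. This article measures its cost for the constraint that the jobs placed on one machine must not overlap.

Concretely, we are given a family of intervals and one variable $x_I$ per interval, and the selected intervals must be pairwise disjoint. This is the independent-set property of an interval graph. The direct encoding
\begin{equation}\label{eq:direct}
\bigwedge_{I\neq J,\; I\cap J\neq\varnothing} (\ol{x_I}\lor\ol{x_J})
\end{equation}
propagates perfectly: selecting $I$ rules out all its neighbors at once. However, its size can be quadratic in the number of intervals. \citet{Sub25} studied the graph $\mathcal I_n$ of \emph{all} intervals $[i,j]$ with $1\le i<j\le n$, and reduced the number of clauses from $\Theta(n^4)$ to at most $26n^2\lg n$. An application typically offers only a small fraction of these intervals, so we ask: \emph{how many clauses per interval does propagation require for an arbitrary family?} It turns out that no constant is enough.

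\begin{theorem}[Informal]\label{thm:i1}
Every interval graph on $N$ vertices has a propagation-complete encoding with $2N\alpha(N)+\O(N)$ binary clauses. For some interval graphs, every propagation-complete encoding has at least $2N\alpha(N)-\O(N)$ clauses, whatever their width.
\end{theorem}

Allowing any width matters. \citet{KPS26b} recently showed that wide clauses encode the independent sets of every $N$-vertex graph with $N^2/2^{\Omega(\sqrt{\lg N})}$ clauses, far below the $\Omega(N^2/\lg N)$ lower bound of \citet{Sub25} for bounded width. Thus a lower bound for bounded width need not say anything about general encodings.

Our second result takes the number of time points into account. Sparser families cost more per interval, and the cost rises in integer steps.

\begin{theorem}[Informal]\label{thm:i2}
For $m$ distinct intervals on $n$ points, the worst-case size of a smallest propagation-complete encoding is as follows.
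\begin{center}\upshape
\begin{tabular}{cl}
\toprule
Range of $m/n$ & Number of clauses\\
\midrule
$\lg n\ll m/n$ & $2m+\Theta(n\lg n)$\\
$\lg\lg n\ll m/n\ll\lg n$ & $3m+\Theta(n\lg\lg n)$\\
$\lg^* n\ll m/n\ll\lg\lg n$ & $4m+\Theta(n\lg^* n)$\\
$\lg^{**} n\ll m/n\ll\lg^* n$ & $6m+\Theta(n\lg^{**} n)$\\
\bottomrule
\end{tabular}
\end{center}
The table continues with $8m, 10m,\ldots$, for each fixed number of stars. For $\mathcal I_n$ itself the optimal size is $n^2+\Theta(n\lg n)$.
\end{theorem}

The upper bounds (Section~\ref{sec:upper}) are built on the range-query structures of \citet{Yao82} and \citet{AS87}. Their lower bounds do not apply to us, because an encoder sees the $m$ intervals in advance. The closest result is the off-line bound of \citet{CR91}, which determines up to a constant factor how many semigroup additions are needed for $m$ given interval sums. In Section~\ref{sec:lower} we adapt their construction so that no constant factor is lost, and so that it counts clauses of any width.

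One may suspect that any reasonable use of unit propagation has this cost. Section~\ref{sec:horn} shows otherwise.

\begin{theorem}[Informal]\label{thm:i3}
For $m$ distinct intervals on $n$ points, there are encodings in which unit propagation refutes every overlapping selection, using $3m+\O(n)$ clauses of width at most $3$, or $2m+\O(\sqrt{mn}+n)$ clauses of unbounded width.
\end{theorem}

So the inverse Ackermann factor, and every step of the staircase above $2m$, is the price of ruling out an interval before it is selected. Section~\ref{sec:apps} gives applications to $\mathcal I_n$, to Bounded Variable Addition, and to scheduling.

\subsection{Notation and preliminaries}

Clauses are nonempty and contain no complementary literals, and we often write them as implications. The size $|F|$ of a formula is its number of clauses. Given a graph $G$ with one \emph{base} variable $x_v$ per vertex, a formula $F$ is an \emph{encoding} for $G$ if an assignment of the base variables extends to a model of $F$ exactly when it selects an independent set.

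For a set $L$ of literals, $U_F(L)$ is the least superset of $L$ closed under unit propagation: if $\ell\in C\in F$ and the set contains the complements of all other literals of $C$, then it contains $\ell$. Every model of $F\land L$ satisfies $U_F(L)$. A \emph{conflict} is a complementary pair in $U_F(L)$. An encoding is \emph{unit refutation complete} if there is a conflict for every set $L$ of base literals such that $F\land L$ is unsatisfiable. It is \emph{propagation complete} (PC) if, for every set $L$ of base literals, $U_F(L)$ has a conflict or contains every base literal implied by $F\land L$ \citep{KSV19}. Nothing is required of the auxiliary variables. For independent sets, being PC is equivalent to
\begin{equation}\label{eq:pc}
\ol{x_v}\in U_F(x_u)\quad\text{for all adjacent vertices } u,v.
\end{equation}
Every $2$-CNF encoding is PC.\footnote{For a satisfiable $2$-CNF, a conflict-free set $U_F(L)$ extends to a model. So for adjacent $u,v$, the set $U_F(x_u,x_v)=U_F(x_u)\cup U_F(x_v)$ has a conflict, although neither part does. Take $\ell\in U_F(x_u)$ with $\ol\ell\in U_F(x_v)$. As $\ol\ell\notin U_F(\varnothing)$, there is a path of implications from $x_v$ to $\ol\ell$, and its contrapositive leads from $\ell$ to $\ol{x_v}$.} We write $\pc(G)$ for the least size of a PC encoding for $G$.

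A \emph{family} on $[n]=\{1,\ldots,n\}$ is a multiset of integer intervals $[a,b]\subseteq[n]$ with $a\le b$, called its \emph{members}. It is \emph{simple} if no interval is repeated. We identify a family with its intersection graph, and let $\pc(m,n)$ be the maximum of $\pc(\J)$ over simple families $\J$ on $[n]$ with at most $m$ members.

Let $A_1(j)=2^j$, and for $d\ge2$ let $A_d(0)=1$ and $A_d(j+1)=A_{d-1}(A_d(j))$. Each $A_d$ is increasing, with $A_d(j)\ge 2^j$ and $A_d(2)=4$. Put
\[
\alpha_d(n)=\min\{j\ge 0: A_d(j)\ge n\},\qquad \alpha(n)=\min\{d\ge1: A_d(3)\ge n\}.
\]
Thus $\alpha_1=\lceil\lg\rceil$, $\alpha_2=\lg^*$ and $\alpha_3=\lg^{**}$. Finally, let $\K=\{2,3,4,6,8,10,\ldots\}$. For $k\in\K$ we denote its predecessor and successor in $\K$ by $k^-$ and $k^+$, and we set $\lambda_3(n)=\lg\lg n$ and $\lambda_{2d}(n)=\alpha_d(n)$.

\section{Binary Encodings through Range Partitions}\label{sec:upper}

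\subsection{Range Encodings}

Selecting $[a,b]$ must forbid every interval that starts in $[a+1,b]$. To share this work among many intervals, we cut such ranges into a few standard pieces.

\begin{definition}[Scheme]
A \emph{scheme} on $[n]$ is a set of intervals, called \emph{pieces}, that contains all singletons, together with a partition of each other piece into two pieces, its \emph{halves}. Its \emph{size} is the number of pieces that are not singletons. It is a \emph{$k$-scheme} if every interval in $[n]$ can be partitioned into at most $k$ pieces.
\end{definition}

\begin{lemma}[Essentially \citealp{Yao82,AS87}]\label{lem:schemes}
On $[n]$ there are
\begin{enumerate}
\item a $2d$-scheme of size at most $2d\,n\,\alpha_d(n)$, for each $d\ge1$;
\item a $3$-scheme of size $\O(n\lg\lg n)$;
\item a $(2\alpha(n)+2)$-scheme of size at most $8n$.
\end{enumerate}
\end{lemma}

Since the constants matter here, Appendix~\ref{app:schemes} contains a proof.

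\begin{proposition}\label{prop:range}
Let $\J$ be a family of $m$ intervals on $[n]$. Suppose that a scheme of size $s$ partitions $[a+1,b]$ into at most $k$ pieces for every $[a,b]\in\J$ with $a<b$. Then $\J$ has a $2$-CNF encoding with at most $(k+3)m+2s$ clauses.
\end{proposition}
\begin{proof}
List the members starting at $t$ as $I_{t,1},I_{t,2},\ldots$. Create a variable $z_P$ for each piece $P$ and a variable $w_{t,i}$ for each member, identifying $w_{t,1}$ with $z_{\{t\}}$. The clauses are:
\begin{enumerate}
\item $w_{t,i}\to\ol{x_{I_{t,i}}}$, for each member;
\item $w_{t,i}\to w_{t,i+1}$ and $x_{I_{t,i}}\to w_{t,i+1}$, whenever $I_{t,i+1}$ exists;
\item $z_P\to z_{P'}$, for each half $P'$ of each piece $P$;
\item $x_I\to z_P$, for each member $I=[a,b]$ and each piece $P$ in a fixed partition of $[a+1,b]$.
\end{enumerate}
Order the members lexicographically by $(t,i)$. Following the arrows as written, there is a path from $x_I$ to $\ol{x_J}$ exactly when $J$ comes after $I$ and starts inside $I$, that is, when $J$ is a later neighbor of $I$. Hence no model selects two neighbors. Given an independent set, we obtain a model by making true exactly the auxiliary variables reachable from its members.
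\end{proof}

\subsection{The Labeling Trick}

For Theorem~\ref{thm:i2} we must remove the extra $3m$ clauses. We would like each interval to select its own pieces, and then require only that the selected pieces be disjoint. This fails when two intervals overlap only in pieces that they share. Recording which pieces come first and last repairs the problem.

\begin{proposition}\label{prop:label}
If $[n]$ has a $k$-scheme of size $s$, then every simple family of $m$ intervals on $[n]$ has a $2$-CNF encoding with $km+\O(k(s+n))$ clauses.
\end{proposition}
\begin{proof}
Take four copies of each piece, labeled by the subsets of $\{\textsf{first},\textsf{last}\}$. Encode this family of $4(s+n)$ intervals by Proposition~\ref{prop:range}, on fresh variables. Partition each member $I$ into at most $k$ pieces. For each of them, let $x_I$ imply the copy whose label records whether that piece is first and whether it is last in $I$.

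Pairwise disjoint members imply pairwise disjoint copies, so every independent set extends to a model. Now let $I\neq J$ intersect, and suppose that their left endpoints differ, say $J$ starts later, at $t\in I$. The first piece of $J$ meets the piece of $I$ that contains $t$. If these two pieces are the same interval, then this interval starts at $t$ and is not first in $I$, so the labels differ. In either case $x_I\land x_J$ selects two distinct intersecting copies, which is impossible. If the left endpoints agree, then the right endpoints differ, and the argument is symmetric.
\end{proof}

\section{Lower Bounds for Clauses of Any Width}\label{sec:lower}

Our lower bounds hold for a slightly larger class of formulas.

\begin{definition}[Propagator]
A formula $F$ is a \emph{propagator} for a graph $G$ if it satisfies \eqref{eq:pc}, and $F\land\bigwedge_{v\in S}x_v$ is satisfiable for every independent set $S$. The least size of a propagator is denoted $\pr(G)$.
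\end{definition}

Clearly $\pr(G')\le\pr(G)\le\pc(G)$ for every induced subgraph $G'$ of $G$.

\subsection{From Propagators to Wirings}

Unit propagation can be simulated by monotone circuits \citep{BKNW09}, but the simulation is too lossy for us: among other things, a clause of width $w$ may propagate $w$ different literals. We avoid this by following propagation only from the vertices of one independent set. Each clause then propagates at most one literal, and becomes a single arc in the following structure.

\begin{definition}[Wiring]
Let $\J$ be a multiset of nonempty subsets of a set $X$. A \emph{wiring} for $\J$ consists of a set of \emph{arcs} $e$, each carrying two sets $\In(e),\Out(e)\subseteq X$, and of a \emph{chain} of arcs $e_1,\ldots,e_r$ for each pair $(J,p)$ with $p\in J\in\J$, such that
\begin{enumerate}
\item[\upshape(W1)] $\In(e_1)=\{p\}$, and $\In(e_{i+1})\subseteq\Out(e_i)$ for $i<r$;
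\item[\upshape(W2)] $p\in\In(e_i)\subseteq\Out(e_i)\subseteq J$ for every $i$;
\item[\upshape(W3)] $\Out(e_r)=J$, and chains of different members of $\J$ end in different arcs.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:wiring}
Let $X$ be an independent set of $G$, and let $\J$ be the multiset of the nonempty sets $J_v=N(v)\cap X$, for $v\notin X$. Then $\J$ has a wiring with at most $\pr(G)+|X|$ arcs.
\end{lemma}
\begin{proof}
Let $F$ be a smallest propagator. For each $p\in X$, fix a run of unit propagation from $x_p$. It orders $U_F(x_p)$, starting with $x_p$, and gives each later literal a \emph{reason} clause. We say that $p$ \emph{fires} these clauses.

Since $X$ is independent, some model $\sigma$ of $F$ makes all $x_p$ with $p\in X$ true, and hence satisfies every $U_F(x_p)$. If $C$ is the reason for $\ell$ in one of the runs, then $\ell$ is the only literal of $C$ that is true under $\sigma$. So $\ell$ depends only on $C$, and we call it the \emph{head} of $C$.

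Let $D(\ell)=\{p\in X:\ell\in U_F(x_p)\}$. Each clause $C$ that is fired in some run becomes an arc, where $\In(C)$ is the set of all $p$ that fire it and $\Out(C)=D(\ell)$ for its head $\ell$. Then $\In(C)\subseteq\Out(C)$, and
\begin{equation}\label{eq:body}
\In(C)\subseteq D(\ol w)\quad\text{for every literal $w\in C$ other than the head.}
\end{equation}
For each $p\in X$ we add an \emph{initial} arc, with $\In=\{p\}$ and $\Out=D(x_p)$.

Fix $v$, and let $\sigma_v$ be a model of $F$ that makes true the variables of the independent set $\{v\}\cup(X\setminus J_v)$. It satisfies $U_F(x_q)$ for every $q\in X\setminus J_v$, so
\begin{equation}\label{eq:safe}
D(\ell)\subseteq J_v\quad\text{for every literal $\ell$ that is false under $\sigma_v$.}
\end{equation}
For $p\in J_v$ we build the chain backwards, maintaining a literal $\ell\in U_F(x_p)$ that is false under $\sigma_v$. By \eqref{eq:pc} we can start with $\ell=\ol{x_v}$. If $\ell=x_p$, prepend the initial arc of $p$ and stop. Otherwise prepend the reason $C$ for $\ell$ in the run of $p$. Some $w\in C$ is true under $\sigma_v$, and $w\ne\ell$. The literal $\ol w$ is false under $\sigma_v$ and precedes $\ell$ in the run, so we continue with it.

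Condition (W1) follows from \eqref{eq:body}, and (W2) from \eqref{eq:safe}. The last arc has head $\ol{x_v}$, which determines $v$, and $D(\ol{x_v})=J_v$ by \eqref{eq:pc} and \eqref{eq:safe}. This gives (W3).
\end{proof}

As a first use, the lemma lets us apply the classical argument for Boolean sums \citep{Meh79,Pip80}. It shows that the encodings of \citet{KPS26b} for general graphs cannot be made PC at the same size.

\begin{proposition}\label{prop:general}
There are graphs $G$ on $N$ vertices with $\pc(G)=\Omega(N^2/\lg^2N)$.
\end{proposition}
\begin{proof}
Let $t=\lceil2\lg N\rceil$. With high probability, a uniformly random balanced bipartite graph has at least $N^2/10$ edges and no $K_{t,t}$. Apply Lemma~\ref{lem:wiring} with $X$ equal to one side. Charge each edge $\{p,v\}$ with $p\in X$ and $|J_v|\ge t$ to the first arc $e$ of its chain with $|\Out(e)|\ge t$. By (W1) we have $|\In(e)|<t$, and fewer than $t$ vertices $v$ have $\Out(e)\subseteq J_v$. So each arc is charged fewer than $t^2$ times, and $\pr(G)+N\ge(N^2/10-tN)/t^2$.
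\end{proof}

\subsection{Hard Families}

\begin{definition}
A family $\J$ is \emph{$k$-hard} if, for every subfamily $\J'\subseteq\J$, every wiring for $\J'$ has at least $k|\J'|$ arcs.
\end{definition}

We count arcs using two observations. First, by (W2), chains of disjoint members share no arc. Hence lower bounds add up over families placed side by side. Second, suppose that $p\in B\cap J$ and $J\not\subseteq B$. The chain of $(J,p)$ has a first arc $e$ with $\Out(e)\not\subseteq B$, by (W3), and then $p\in\In(e)\subseteq B$, by (W1) and (W2). We call $e$ the \emph{exit of $(J,p)$ from $B$}.

\begin{lemma}\label{lem:base}
Every family is $1$-hard. Every simple family without singletons is $2$-hard.
\end{lemma}
\begin{proof}
The first claim is (W3). For the second, associate with $J=[a,b]$ the exit of $(J,a)$ from $J\setminus\{b\}$ and the exit of $(J,b)$ from $J\setminus\{a\}$. For both arcs, $\Out$ has minimum $a$ and maximum $b$, and so determines $J$. The two arcs differ, since only the first has $a\in\In$.
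\end{proof}

A family has \emph{load} at most $j$ if each point is the left endpoint of at most $j$ members and the right endpoint of at most $j$ members. The next construction is a two-sided version of the stretching step of \citet{CR91}, with separators between blocks as in the on-line argument of \citet{AS87}.

\begin{lemma}[Stretching]\label{lem:stretch}
Let $\mathcal T$ be a $k$-hard family on $[q]$ of load at most $a$. Let $\mathcal B$ be a simple $(k+2)$-hard family on $[a]$, without singletons and of load at most $j$. Then there is a simple $(k+2)$-hard family on $(q+1)(a+1)-1$ points, without singletons and of load at most $j+1$, that has $(q+1)|\mathcal B|+|\mathcal T|$ members.
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.95cm,y=0.4cm]
\foreach \i in {0,...,3}{
  \draw[fill=gray!15] (3*\i+0.65,-0.6) rectangle (3*\i+2.35,0.6);
  \fill (3*\i+1,0) circle (2pt); \fill (3*\i+2,0) circle (2pt);
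  \node at (3*\i+1.5,-1.5) {$B_{\i}$};}
\foreach \i in {1,2,3}{
  \draw (3*\i,0) circle (2.5pt); \node at (3*\i,-1.5) {$s_{\i}$};}
\draw[|-|] (2,1.5)--(7,1.5);  \draw[line width=2.5pt] (3,1.5)--(6,1.5);
\draw[|-|] (1,2.5)--(10,2.5); \draw[line width=2.5pt] (3,2.5)--(9,2.5);
\draw[|-|] (5,3.5)--(11,3.5); \draw[line width=2.5pt] (6,3.5)--(9,3.5);
\end{tikzpicture}
\caption{Members of $\mathcal T$ (thick) are laid on the separators and stretched to distinct endpoints in the neighboring blocks.}\label{fig:stretch}
\end{figure}

\begin{proof}
Arrange the points as $B_0,s_1,B_1,\ldots,s_q,B_q$, where each block $B_i$ has $a$ points and each separator $s_i$ is a single point (Figure~\ref{fig:stretch}). Put a copy of $\mathcal B$ in every block. For each $[u,v]\in\mathcal T$, add a \emph{stretched} member that starts in $B_{u-1}$ and ends in $B_v$. As $\mathcal T$ has load at most $a$, we can give the stretched members pairwise distinct left endpoints and pairwise distinct right endpoints. Only hardness remains to be checked.

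Consider a subfamily with $m_i$ members inside $B_i$ and $m'$ stretched members, and any wiring for it. We find three kinds of arcs.
\begin{itemize}
\item (\textbf{Block arcs}) The chains of the members inside $B_i$ form a wiring for a subfamily of that copy of $\mathcal B$. They contain at least $(k+2)m_i$ arcs, all with $\varnothing\ne\In\subseteq\Out\subseteq B_i$.

\item (\textbf{Separator arcs}) Take the chains of the pairs $(J,s)$ in which $J$ is stretched and $s$ is a separator. Intersecting all sets with $\{s_1,\ldots,s_q\}$ preserves (W1)--(W3), and gives a wiring for $m'$ members of $\mathcal T$. So these chains contain at least $km'$ arcs, and for each of them $\In$ contains a separator.

\item (\textbf{Exit arcs}) For a stretched member $J=[l,r]$, take the exit of $(J,l)$ from the block of $l$ and the exit of $(J,r)$ from the block of $r$. In both cases $\In$ lies in one block and $\Out$ leaves that block. For the first arc, $\min\Out=l$, so $\Out$ leaves the block only to the right. For the second, $\max\Out=r$, so it leaves only to the left. Such an arc therefore reveals which case it belongs to, and then the endpoint $l$ or $r$, which determines $J$. This gives $2m'$ distinct arcs.
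\end{itemize}
The stated properties of $\In$ and $\Out$ make the three kinds disjoint, and they also separate block arcs of different blocks. The total is at least $(k+2)(m'+\sum_i m_i)$.
\end{proof}

For $k\ge1$ and $j\ge0$, we now define a $k$-hard family $\Hard_k(j)$ of load at most $j$, whose number of points we denote by $\nu_k(j)-1$. Let $\Hard_1(j)$ be $j$ copies of the only interval on one point, and let $\Hard_2(j)$ consist of all intervals on $[j+1]$ other than singletons. For $k\ge3$, let $\Hard_k(0)$ be the empty family on one point, and obtain $\Hard_k(j+1)$ from Lemma~\ref{lem:stretch} with $\mathcal B=\Hard_k(j)$, $a=\nu_k(j)-1$ and $\mathcal T=\Hard_{k-2}(a)$. Thus $\nu_1(j)=2$, $\nu_2(j)=j+2$, and
\begin{equation}\label{eq:nu}
\nu_k(0)=2,\qquad \nu_k(j+1)=\nu_k(j)\cdot\nu_{k-2}(\nu_k(j)-1)\qquad(k\ge3).
\end{equation}

\begin{lemma}\label{lem:dense}
If $k\ge3$ and $\nu_k(j)\le n$, then there is a simple $k$-hard family on $[n]$, without singletons, that has at least $2^{-k-1}jn$ members.
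\end{lemma}
\begin{proof}
We claim that $|\Hard_k(j)|/\nu_k(j)\ge2^{-k}j$ for all $k\ge 1$. This is immediate for $k\le2$. For $k\ge3$, passing from $j$ to $j+1$ increases the ratio by
\[
\frac{|\Hard_{k-2}(a)|}{\nu_{k-2}(a)\,(a+1)}\ge2^{2-k}\frac{a}{a+1}\ge2^{-k}.
\]
Now place $\lfloor n/\nu_k(j)\rfloor\ge n/(2\nu_k(j))$ copies of $\Hard_k(j)$ side by side.
\end{proof}

\begin{lemma}\label{lem:growth}
The numbers $\nu_k(j)$ have the following properties.
\begin{enumerate}
\item For each fixed $k\in\K$ and all large $n$, some $j=\Omega(\lambda_k(n))$ has $\nu_{k^+}(j)\le n/2$.
\item If $\alpha(N)\ge5$, $k=2\alpha(N)-4$ and $j=k2^{k+2}$, then $\nu_k(j)\le N/k$.
\end{enumerate}
\end{lemma}

This is a calculation with \eqref{eq:nu}, given in Appendix~\ref{app:growth}.

\subsection{The Matching Bounds}

To turn a hard family on $[n]$ into a hard graph, we add the $n$ singletons and use them as the set $X$ in Lemma~\ref{lem:wiring}. The sets $J_v$ are then the original members.

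\begin{theorem}[Formal version of Theorem~\ref{thm:i1}]\label{thm:alpha}
Every interval graph on $N$ vertices has a $2$-CNF encoding with at most $(2\alpha(N)+21)N$ clauses. For every sufficiently large $N$, some interval graph $G$ on $N$ vertices has $\pc(G)\ge(2\alpha(N)-6)N$.
\end{theorem}
\begin{proof}
Replacing each interval by the set of left endpoints that it contains represents the graph by a family on $[N]$. Proposition~\ref{prop:range} and Lemma~\ref{lem:schemes}(3) then give at most $(2\alpha(N)+5)N+16N$ clauses.

For the lower bound, take $k$ and $j$ from Lemma~\ref{lem:growth}(2) and let $n=\lfloor N/k\rfloor$. Lemma~\ref{lem:dense} gives a $k$-hard family on $[n]$ with at least $2kn\ge N$ members. Keep $N-n$ of them and add the singletons. By Lemma~\ref{lem:wiring}, the resulting graph has
\[
\pr(G)\ge k(N-n)-n\ge(k-2)N=(2\alpha(N)-6)N.\qedhere
\]
\end{proof}

The densest range of Theorem~\ref{thm:i2} needs one more fact. It is proved in Appendix~\ref{app:deletion}, by a substitution argument of the kind used by \citet{KSV19}.

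\begin{lemma}\label{lem:deletion}
If a member $I$ of a family $\J$ contains two other members, then $\pr(\J)\ge\pr(\J\setminus\{I\})+2$.
\end{lemma}

\begin{theorem}[Formal version of the table in Theorem~\ref{thm:i2}]\label{thm:stairs}
Fix $k\in\K$. There is a constant $c_k>0$ such that, for all sufficiently large $n$,
\[
\pc(m,n)=km+\Theta_k(n\lambda_k(n))
\quad\text{whenever}\quad
n\lambda_k(n)\le m\le
\begin{cases}\binom{n+1}{2}&\text{if }k=2,\\ c_k\,n\lambda_{k^-}(n)&\text{if }k\ge3.\end{cases}
\]
The upper bound is attained by $2$-CNF encodings.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:label} and Lemma~\ref{lem:schemes}.

By Lemmas~\ref{lem:dense} and~\ref{lem:growth}(1), each $k\in\K$ has a constant $0<\gamma_k\le1/2$ such that $\lfloor n/2\rfloor$ points carry a simple $k^+$-hard family, without singletons, of at least $\gamma_kn\lambda_k(n)$ members. Place $m'=\lfloor\gamma_kn\lambda_k(n)\rfloor$ of these members on the left half of $[n]$, and add all $n$ singletons. We have $m-n-m'\ge0$ members left to place.

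If $k\ge3$, set $c_k=\gamma_{k^-}$ and take them from a $k$-hard family on the right half. Lemma~\ref{lem:wiring} gives
\[
\pc(m,n)\ge k^+m'+k(m-n-m')-n\ge km+m'-(k+1)n.
\]
If $k=2$, take any unused intervals. Each contains two singletons, so Lemma~\ref{lem:wiring}, followed by $m-n-m'$ applications of Lemma~\ref{lem:deletion}, gives the same inequality. As $\lambda_k(n)\to\infty$, the right side is $km+\Omega_k(n\lambda_k(n))$.
\end{proof}

\section{Linear Encodings through Binary Addresses}\label{sec:horn}

The lower bound used the fact that many points can be selected together. In contrast, at most one selected interval crosses any given boundary. That interval can therefore announce its endpoint in binary, on variables that it shares with all its competitors. This is enough to detect overlaps. Our formulas will be Horn (at most one positive literal per clause), and Horn encodings are always unit refutation complete.

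\begin{theorem}[Formal version of Theorem~\ref{thm:i3}]\label{thm:horn}
Every simple family of $m$ intervals on $n$ points has
\begin{enumerate}
\item[\upshape(a)] a Horn encoding with $3m+\O(n)$ clauses of width at most $3$;
\item[\upshape(b)] a Horn encoding with $2m+\O(\sqrt{mn}+n)$ clauses.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $n$ is a power of two. Number the points from $0$, and view them as the leaves of a complete binary tree. A node $u$ of height $h\ge1$ has a left child $u_0$ and a right child $u_1$. If $t_i$ denotes the $i$-th least significant bit of $t$, then a leaf $t$ below $u$ lies below $u_{t_h}$.

Every node $u$ gets a variable $f_u$, and every leaf $t$ gets variables $L_t$ and $R_t$. A node $u$ of height $h\ge1$ also gets variables $L_{u,i,\beta}$ and $R_{u,i,\beta}$, for $i\in[h]$ and $\beta\in\{0,1\}$. For a leaf $t$ below $u$, let $R(u,t)=\{R_{u,i,t_i}:i\in[h]\}$, and let $R(t,t)=\{R_t\}$. Define $L(u,t)$ likewise. The \emph{home} of a member $I=[a,b]$ with $a<b$ is the lowest common ancestor $v$ of $a$ and $b$, and its \emph{address} is $W(I)=L(v_0,a)\cup R(v_1,b)$.

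Consider the following clauses, where $u$ ranges over the nodes of height $h\ge1$ and $\beta,\beta'\in\{0,1\}$.
\begin{enumerate}
\item $R_{u,h,\beta}\land R_{u,i,\beta'}\to R_{u_\beta,i,\beta'}$ for $i<h$, and $R_{u,1,\beta}\to R_{u_\beta}$ if $h=1$; also the same clauses with $L$ in place of $R$.
\item $R_{u,h,1}\to f_{u_0}$, \ $L_{u,h,0}\to f_{u_1}$, \ and $f_u\to f_{u_\beta}$.
\item For each leaf $t$, the pairwise at-most-one clauses on its \emph{marks}, which are $L_t$, $R_t$, $f_t$, and also $x_{\{t\}}$ if $\{t\}$ is a member.
\item $x_I\to w$, for each member $I$ that is not a singleton and each $w\in W(I)$.
\end{enumerate}
Types 1--3 amount to $\sum_h\O((h+1)n/2^h)=\O(n)$ clauses. We first prove correctness and then compress type 4.

Let $\cl(I)$ be the closure of $\{x_I\}$ under the implications of types 1, 2 and 4. For a singleton it is just $\{x_I\}$. For $I=[a,b]$ with home $v$, it also contains $L(u,a)$ for the nodes $u$ on the path from $v_0$ to $a$, and $R(u,b)$ for the nodes on the path from $v_1$ to $b$. Its remaining elements are the $f$-variables of the subtrees hanging to the right of the first path and to the left of the second. Thus $\cl(I)$ has exactly one mark at each point of $I$, namely $L_a$, $R_b$, and $f_t$ for $a<t<b$, and it has no other marks.

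Two distinct intersecting members put different marks on some point. If one is a singleton, take its point. Otherwise take the larger left endpoint if the left endpoints differ, and the smaller right endpoint if they agree. So selecting both violates a clause of type 3.

Conversely, let $S$ be pairwise disjoint, and make exactly the variables in $\bigcup_{I\in S}\cl(I)$ true. Type 3 and all implications with one premise are satisfied. If $\cl(I)$ contains a variable $R_{u,i,\beta}$, then $I$ contains the leftmost leaf below $u$. If it contains a variable $L_{u,i,\beta}$, then $I$ contains the rightmost one. So two true premises of a clause of type 1 come from the same $\cl(I)$, which also contains the conclusion. Hence we have an encoding.

For (a), consider a home $v$ of height $h\ge2$; homes of height $1$ keep their two clauses of type 4. An address at $v$ spells out $2h-2$ bits. Split the bit positions into three groups of size at most $2h/3$. For each group and each assignment of its bits, create a variable that implies the corresponding address variables, and let $x_I$ imply the three variables that describe $W(I)$. These implications have one premise each and lead from $x_I$ to exactly $W(I)$, so the proof of correctness is unchanged. They number at most $3m+\sum_h(n/2^h)\,\O(h2^{2h/3})=3m+\O(n)$.

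For (b), consider a node $v$ of height $h_v$ that is home to $m_v\ge1$ members. As in the product encoding of \citet{Chen10}, put them in distinct cells of a square grid of side $\lceil\sqrt{m_v}\rceil$, and let the member in cell $(i,j)$ imply variables $r_i$ and $c_j$. Add variables $o_j$ and two chains of binary implications, one running in each direction, so that $c_j$ leads to $o_{j'}$ exactly for $j'\neq j$. This takes $\O(\sqrt{m_v})$ clauses. Finally, for each row $i$ and each of the at most $4h_v$ address variables $w$ used at $v$, add a lookup clause \citep[cf.][]{KPS26b}
\[
r_i\land\bigwedge_{j\in Z(i,w)}o_j\;\to\;w,\qquad Z(i,w)=\{j:\text{cell $(i,j)$ holds a member $I$ with }w\notin W(I)\}.
\]
Starting from the member $I$ in cell $(i,j)$, this clause derives $w$ exactly when $j\notin Z(i,w)$, that is, when $w\in W(I)$. Its premises are private to $v$, and a disjoint selection has at most one member with home $v$. So correctness follows as before. Apart from two clauses per member, the Cauchy--Schwarz inequality bounds the cost by
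\[
\sum_v\O(h_v\sqrt{m_v})\le\O\Bigl(\sqrt{m\textstyle\sum_vh_v^2}\Bigr)=\O(\sqrt{mn}).\qedhere
\]
\end{proof}

Every interval graph on $N$ vertices is a simple family on $2N$ points, so it has a unit refutation complete $3$-CNF encoding of size $\O(N)$. The constant $2$ in (b) is optimal in the worst case when $n\ll m\le n^2/4$. Indeed, the family may then be a clique, and every encoding of at-most-one on $m\ge8$ variables has more than $2m$ clauses \citep[Theorem~2]{KPS26a}.

\section{Applications}\label{sec:apps}

\subsection{The Full Interval Graph}

\begin{theorem}\label{thm:full}
We have $\pc(\mathcal I_n)=n^2+\Theta(n\lg n)$, and the upper bound is attained by a $2$-CNF encoding.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:label} with a $2$-scheme gives $2\binom n2+\O(n\lg n)$ clauses. For the lower bound, Lemmas~\ref{lem:dense} and~\ref{lem:growth}(1) give a simple $3$-hard family without singletons on $\lfloor n/2\rfloor$ points, with $m'=\Omega(n\lg n)$ members. Replace each member $[a,b]$ by $[2a-1,2b]$, and add the $n-1$ intervals $[i,i+1]$. Lemma~\ref{lem:wiring}, with the intervals $[2i-1,2i]$ as $X$, shows that this subfamily of $\mathcal I_n$ has $\pr\ge3m'-n$. Every other vertex of $\mathcal I_n$ contains two intervals of the form $[i,i+1]$. Adding these vertices one at a time, Lemma~\ref{lem:deletion} gives
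\[
\pr(\mathcal I_n)\ge3m'-n+2\Bigl(\tbinom n2-(n-1)-m'\Bigr)=n^2+m'-\O(n).\qedhere
\]
\end{proof}

\subsection{Bounded Variable Addition}

\citet{Sub25} observed experimentally, without a guarantee, that Bounded Variable Addition \citep[BVA;][]{MHB12} compresses the direct encoding of $\mathcal I_n$ well. We can give a guarantee for \emph{idealized} BVA, which may perform any sequence of BVA steps. We make no claim about the heuristics of actual implementations.

\begin{proposition}\label{prop:bva}
Idealized BVA can reduce the direct encoding \eqref{eq:direct} to at most $(2\alpha(N)+21)N$ clauses for every interval graph on $N$ vertices, and to $\O(n^2)$ clauses for $\mathcal I_n$.
\end{proposition}
\begin{proof}
Consider binary implications that lead from positive base literals, through auxiliary variables, to negative base literals. By \citet[Theorem~5]{PSH26}, idealized BVA can produce such a formula from the direct encoding if three conditions hold: each edge $\{u,v\}$ corresponds to exactly one walk, from $x_u$ to $\ol{x_v}$ or from $x_v$ to $\ol{x_u}$; there are no other walks between base literals; and each auxiliary variable lies on one of these walks. In Proposition~\ref{prop:range}, walks go only from a member to its later neighbors, and they are unique because all decompositions are partitions. It remains to delete the auxiliary variables that lie on no walk. Use the scheme of Lemma~\ref{lem:schemes}(3) for the first claim and a $2$-scheme for the second.
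\end{proof}

By Theorem~\ref{thm:alpha}, no method with PC output can improve the first bound by more than $\O(N)$ in the worst case.

\subsection{Non-Preemptive Scheduling}

Suppose that $N$ tasks, with integer durations $d_i\ge1$ and given time windows, must run without interruption on $M$ machines within $T$ time slots. \citet{Sub25} encodes this problem with $\O(NMT+MT^2\lg T)$ clauses. Encoding only the intervals that can occur removes the second term.

\begin{proposition}
This problem can be encoded with at most $9NMT+N$ clauses, in such a way that the disjointness constraint of each machine is PC.
\end{proposition}
\begin{proof}
Use one variable for each task $i$, admissible starting time $t$, and machine, with interval $[t,t+d_i-1]$. One clause per task says that it starts somewhere. For each task with $d_i\ge2$, cut $[T]$ into blocks of length $d_i-1$, and take all prefixes and suffixes of the blocks as pieces, as in the sliding-window method of \citet{vH92}. With the singletons, this is a scheme of size at most $2NT$, and it partitions each range $[t+1,t+d_i-1]$ into at most two pieces. Proposition~\ref{prop:range} gives at most $5NT+4NT$ clauses per machine.
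\end{proof}

\section{Discussion and Future Work}

For disjoint intervals, detecting conflicts and preventing them have different costs. Detection takes a linear number of ternary clauses. Prevention takes $2N\alpha(N)\pm\O(N)$ clauses in the worst case, and binary clauses already achieve this. Since $\alpha$ is tiny for all realistic inputs, the first steps of the staircase are the ones most likely to matter in practice. We have not run experiments, and fewer clauses need not mean faster solving.

In terms of related work, \citet{Tar78} proved an inverse Ackermann lower bound for monotone networks that compute conjunctions along paths in a tree, and \citet{SVBA19} used the results of \citet{CR91} to study the smoothing of structured circuits. The thresholds of Theorem~\ref{thm:stairs} are those of the on-line trade-off of \citet{AS87}, where five pieces per range also need as much storage as four, up to a constant factor. Our results say that, away from these thresholds, the leading term cannot be improved in the worst case by knowing the intervals in advance or by using wide clauses.

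Several questions remain. We have not determined the leading constant inside a threshold window, such as $m=cn\lg n$, nor the coefficient of $n\lg n$ in Theorem~\ref{thm:full}. The string-compression application of \citet{Sub25} also allows nested intervals, which leads to circle graphs, and we do not know their optimal PC size. Finally, for general graphs a factor of $\lg N$ separates Proposition~\ref{prop:general} from the $\O(N^2/\lg N)$ biclique encoding.

\appendix

\section{Proof of Lemma~\ref{lem:schemes}}\label{app:schemes}

\begin{proof}
Each construction cuts $[n]$ into blocks of a common length $b$, except that the last may be shorter, and takes all prefixes and suffixes of the blocks as pieces. These are at most $2n$ pieces, and each that is not a singleton splits into a singleton and a shorter one. An interval that meets several blocks consists of a suffix, a possibly empty run of full blocks, and a prefix.

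For (1), we use induction on $d$ and then on $n$; the case $n=1$ has size $0$. If $d=1$, take $b=\lceil n/2\rceil$, so that no runs are needed. If $d\ge2$, take $b=\alpha_{d-1}(n)<n$, and handle runs with a $(2d-2)$-scheme whose points are the full blocks. Its size is at most $(2d-2)(n/b)\alpha_{d-1}(n)=(2d-2)n$. In both cases $\alpha_d(b)=\alpha_d(n)-1$. Recursing inside the blocks gives a total size of at most
\[
2n+(2d-2)n+2d\,n(\alpha_d(n)-1)=2d\,n\,\alpha_d(n).
\]

For (2), singletons suffice when $n\le3$. Otherwise take $b=\lceil\sqrt n\rceil$, make each of the at most $n$ runs of full blocks a piece, and recurse inside the blocks. There are $\O(\lg\lg n)$ levels, each with at most $3n$ pieces.

For (3), take $b=d=\alpha(n)$, so that $\alpha_d(n)\le3$. Handle runs with a $2d$-scheme, of size at most $2d\cdot(n/d)\cdot3=6n$. An interval inside one block is a union of at most $d$ singletons.
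\end{proof}

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

\begin{proof}
Every $\nu_k$ is nondecreasing. By \eqref{eq:nu} we have $\nu_3(j)=2^{j+1}$ and $\nu_4(j+1)+1\le(\nu_4(j)+1)^2$, so $\nu_4(j)<3^{2^j}$. This proves (1) for $k=2$ and $k=3$. Next we show, by induction on $d$, that
\begin{equation}\label{eq:growth}
\nu_{2d+2}(j)\le A_d(3j+2)\qquad(d\ge2,\ j\ge0).
\end{equation}
Write $A=A_{d-1}$, let $x\ge4$, and put $y=A(A(x))$. Then $\nu_{2d}(x-1)\le y$. For $d=2$ this holds because $3^{2^{x-1}}\le2^{2^x}$. For $d\ge3$, the inductive hypothesis gives $\nu_{2d}(x-1)\le A(3x-1)$, and $3x-1\le2^x\le A(x)$. Therefore
\[
x\cdot\nu_{2d}(x-1)\le y^2\le2^y\le A(A(A(x))).
\]
Now \eqref{eq:growth} holds for $j=0$, as $2\le A_d(2)$. If it holds for $j$, then \eqref{eq:nu} and the last display, with $x=A_d(3j+2)$, give $\nu_{2d+2}(j+1)\le A_d(3j+5)$. This proves \eqref{eq:growth}. We also note that
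\begin{equation}\label{eq:square}
A_d(3j+2)^2\le2^{A_d(3j+2)}\le A_d(3j+3)\qquad(d\ge2).
\end{equation}

To finish (1) for $k=2d\ge4$, take the largest $j$ with $3j+3<\alpha_d(n)$. By \eqref{eq:growth} and \eqref{eq:square}, we get $2\nu_{2d+2}(j)\le A_d(3j+3)<n$.

For (2), let $d=\alpha(N)-3\ge2$, so that $k=2d+2$. We have $3j+3\le A_d(4)$. Indeed, for $d=2$ this reads $4611\le65536$, and increasing $d$ by one multiplies the left side by less than $8$, whereas $A_{d+1}(4)=A_d(A_d(4))\ge8A_d(4)$. Since $k\le A_d(3j+2)$, inequalities \eqref{eq:growth} and \eqref{eq:square} give
\[
k\,\nu_k(j)\le A_d(3j+3)\le A_d(A_d(4))=A_{d+1}(4)=A_{d+2}(3)<N,
\]
where the last step uses $d+2<\alpha(N)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:deletion}}\label{app:deletion}

\begin{proof}
Let $F$ be a smallest propagator for $\J$, and let $K,K'\subseteq I$ be two other members. The literals $\ol{x_K}$ and $\ol{x_{K'}}$ belong to $U_F(x_I)$. They do not belong to $U_F(\varnothing)$, since $F\land x_K$ and $F\land x_{K'}$ are satisfiable. So $\ol{x_I}$ occurs in $F$. We choose a set $\rho$ of literals as follows.

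If $\ol{x_I}$ occurs in at least two clauses, let $\rho=\{\ol{x_I}\}$. Otherwise it occurs in a single clause $C$. Propagation from $x_I$ must use $C$ and has no conflict, so $C$ derives exactly one literal $\ell$. No other clause uses $x_I$ as a premise, so $U_F(x_I)\subseteq U_F(\ell)\cup\{x_I\}$. In particular, $\ol{x_J}\in U_F(\ell)$ for every neighbor $J$ of $I$. One of $\ol{x_K},\ol{x_{K'}}$ lies outside $U_F(\varnothing)\cup\{\ell\}$, so $\ol\ell$ occurs in some clause, which differs from $C$ because $\ell\in C$. In this case let $\rho=\{\ol{x_I},\ol\ell\}$.

In both cases $\rho$ satisfies at least two clauses, and every model of $F$ that selects a neighbor of $I$ satisfies $\rho$. Obtain $F'$ from $F$ by making the literals of $\rho$ true and simplifying. Then $|F'|\le|F|-2$, and we check that $F'$ is a propagator for $\J\setminus\{I\}$.

Let $S$ be an independent set of $\J\setminus\{I\}$. Either $S$ contains a neighbor of $I$, or $S\cup\{K\}$ is independent, because $K\subseteq I$. Either way, $F\land\rho\land\bigwedge_{J\in S}x_J$ is satisfiable, as required.

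Finally, let $J$ and $J'$ be adjacent in $\J\setminus\{I\}$. A model of $F\land\rho\land x_J$ satisfies $U_F(x_J)$, so no literal of $U_F(x_J)$ contradicts $\rho$. Hence a clause that derives a literal outside $\rho$ during propagation from $x_J$ is not satisfied by $\rho$, and it survives in $F'$, possibly shortened. By induction along the propagation, $U_F(x_J)\subseteq U_{F'}(x_J)\cup\rho$. As $F\land\rho\land x_{J'}$ is satisfiable, $\ol{x_{J'}}\notin\rho$, and so $\ol{x_{J'}}\in U_{F'}(x_J)$.
\end{proof}

\end{document}
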